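# The Noise Floor of a Smoothness-Constrained Look-Up Table Grows like $(\log M)^{\mu/2}$

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the adaptation of a look-up table with $M$ cells in which each update is a least squares fit to the residual on a fresh batch of samples, with a first-difference constraint of weight $\gamma$. We ask whether the accuracy of this iteration is preserved when the table is refined. It is not: for fixed batch size and step size $0<\mu<2$, the steady-state mean-square error has the exact order $[\log(2+M/(1+\gamma))]^{\mu/2}$. In the limit of an infinite table, the same exponent governs convergence without noise. For a target that is regular near the two endpoints, the last iterate converges in mean square if and only if the $L^2$ modulus of continuity of the target is $o((\log 1/h)^{-\mu/4})$. There is a continuous target for which the error tends to infinity at every step size.

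## I. INTRODUCTION

Look-up tables (LUTs) represent unknown nonlinear functions in equalizers and predistorters, and they are adapted from batches of random samples. When a table has more cells than a batch has samples, the least squares update is underdetermined. Jiang, Huang, Wilford and Yu [1] resolve this by requiring the update to have small first differences, and they ask how the resulting iteration is related to the best approximation. Their convergence analysis concerns a modified iteration, in which the batch matrix in the preconditioner is replaced by a fixed matrix.

We return to the original iteration. It is not hard to show that it is unbiased and stable for every table size. However, two nearby samples with different residuals produce a steep update, and later updates remove such a feature only slowly. In the meantime it acts as additional measurement noise and produces further steep updates. The question of this paper is how strong this feedback becomes as the table is refined.

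### A. Main contributions of this paper

We determine the steady-state error up to constant factors, uniformly in the table size and the constraint weight (Theorem 1). At $\mu=1$ and fixed $\gamma$, it is of the order of the square root of the number of address bits. The exponent depends on neither the batch size nor the input density.

We also study the infinite table, in which each step adds a multiple of the piecewise linear interpolant of the residual. We bound the error of the last iterate from both sides for every square integrable target (Theorem 2), and obtain a convergence criterion of Dini–Lipschitz type.

### B. Related work

The iteration is a regularized block Kaczmarz method, or a relaxed stochastic proximal point method, in a Sobolev seminorm. Error horizons for such methods were obtained in [2]–[4]. The closest work is that of Goldshlager, Hu and Lin [4], who show that nearly singular blocks can make the variance large and that regularization controls it. Those bounds are upper bounds in terms of the conditioning of the problem, which here deteriorates polynomially in $M$. The standard energy argument gives $O(\log M)$ (Lemma 2 below). Theorem 1 improves this to the true order and supplies the matching lower bound.

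For the last iterate, Attia et al. [5] prove a general upper bound whose noise term grows like $k^{\mu/2}\log k$ after $k$ steps, with $\mu$ the normalized step size. In our problem the same exponent appears on a logarithm, and it is attained. Dereziński and Dong [6] prove the optimal $O(1/k)$ residual bound for consistent systems. In our setting that would require a target in $H^1$.

Targets outside the native Hilbert space were treated for the least mean squares algorithm in [7] and [8], under power-type smoothness conditions. The threshold found here lies below every such condition. We know of no earlier necessary and sufficient smoothness condition for this iteration.

The proofs use two known ideas. One is the $K$-functional and its equivalence with the modulus of continuity [9]. The other is that the powers of a lazy positive operator vary slowly [10]. Slow variation is also the key to [6], in a norm that does not cover our targets.

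### C. Organization of the paper

Section II poses the problem, and Section III relates the update to interpolation. The convergence analysis is in Section IV, followed by examples in Section V. All proofs are collected in the Appendix.

## II. PROBLEM FORMULATION

### A. Best approximation by a table

Divide $[0,1]$ into $M\ge2$ equal cells $\Gamma_j$, and let $\Phi(x)$ be the row vector of their indicator functions. A vector $u\in\mathbb R^M$ is identified with the step function $\Phi(x)u$. For a random input $x$ and a square integrable output $y$, define

$$\hat u_j=E(y\mid x\in\Gamma_j),\qquad \sigma_j^2=\operatorname{Var}(y\mid x\in\Gamma_j).\tag{1}$$

Then $\hat u$ is the best table in the least squares sense. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest $\sigma_j$.

### B. Constrained stochastic approximation

At step $k$, draw $N$ new independent copies $(x_i^k,y_i^k)$ of $(x,y)$, and form

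$$A_k=\frac1N\sum_i\Phi(x_i^k)^T\Phi(x_i^k),\qquad b^k=\frac1N\sum_i\Phi(x_i^k)^Ty_i^k.\tag{2}$$

With $(Du)_j=u_{j+1}-u_j$ and $\gamma>0$, the iteration of [1, eqs. (26), (31)] is

$$u^k=u^{k-1}+\mu(A_k+\gamma D^TD)^{-1}(b^k-A_ku^{k-1}).\tag{3}$$

The inverse exists because $D$ annihilates only constants. The *noise floor* is $\lim_kE\|u^k-\hat u\|^2$.

### C. Assumptions and notation

Throughout, $N\ge2$, $0<\mu<2$, and $x$ has a strictly positive Lipschitz density $\rho$ on $[0,1]$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $N,\mu,\rho$. We put $\alpha=1-\mu/2$.

The norm $\|\cdot\|$ is that of $L^2(0,1)$, and $|\cdot|$ is the Euclidean norm. We write $\bar e=\int e$ and $V(e)=\|e-\bar e\|^2$. Unmarked double integrals are over $(x,y)\in[0,1]^2$, with

$$\ell=|y-x|,\qquad \delta e=e(y)-e(x).$$

A quadratic form and its symmetric bilinear form share the same letter.

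## III. THE CONSTRAINED UPDATE AS AN INTERPOLATION

Sort a batch as $x_1<\dots<x_N$, and let $\ell_i=x_{i+1}-x_i$. For data $r\in\mathbb R^N$, write $\Delta_ir=r_{i+1}-r_i$ and define

$$Sr=(A_k+\gamma D^TD)^{-1}\frac1N\sum_i\Phi(x_i)^Tr_i .$$

Let $Pr$ be the piecewise linear interpolant of the data, constant on $[0,x_1]$ and on $[x_N,1]$. Both operators act on a function through its values at the samples, and both reproduce constants. The error $e^k=u^k-\hat u$ satisfies

$$e^k=e^{k-1}-\mu S_k(e^{k-1}-\eta^k),\qquad \eta_i^k=y_i^k-\hat u(x_i^k).\tag{4}$$

**Lemma 1.** *Let $\varepsilon=(1+\gamma)/M$. Then*

$$\sup|Sr-Pr|\le C\sum_i\frac{\varepsilon}{\ell_i+\varepsilon}\,|\Delta_ir|.\tag{5}$$

Thus $S$ tends to $P$ as $M\to\infty$ with $\gamma$ fixed. For exact observations of $f\in L^2(0,1)$, we therefore define the *infinite table* iteration by

$$u^k=u^{k-1}+\mu P_k(f-u^{k-1}),\qquad u^0=0.\tag{6}$$

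It is almost surely well defined as a sequence in $L^2$, since $E\|Pe\|^2\le E\sum_ie(x_i)^2\le C\|e\|^2$.

Expectations will be computed from the density of consecutive order statistics. For symmetric $g$,

$$E\sum_ig(x_i,x_{i+1})=\frac12\iint pg,\qquad p(x,y)=N(N-1)\rho(x)\rho(y)\Big(1-\Big|\int_x^y\rho\Big|\Big)^{N-2}.\tag{7}$$

The function $p$ is Lipschitz, and $p\ge c$ when $\ell\le3/4$.

## IV. CONVERGENCE ANALYSIS

### A. Mean analysis and a first bound

By *unit noise* we mean (4) with independent $\eta_i^k$ of mean zero and variance one, independent of the inputs.

**Lemma 2.** *In (4), $Ee^k\to0$. For every quadratic form $Q$, the limit $E_\infty Q=\lim_kEQ(e^k)$ exists and does not depend on $u^0$. If $Q\ge0$, this limit lies between $\sigma_-^2$ and $\sigma_+^2$ times its value for unit noise. For unit noise,*

$$E_\infty\iint\frac{p\,(\delta e)^2}{\ell+\varepsilon}\le C\iint\frac1{\ell+\varepsilon},\qquad E_\infty\|e\|^2\asymp1+E_\infty V.\tag{8}$$

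This bounds the noise floor by $O(\log(2+1/\varepsilon))$. To find its true order, we follow the error scale by scale.

### B. The error at scale $h$

Let $0<h\le1$ and $t=\log(1/h)$. Let $w=K_he$ solve $w-h^2w''=e$ with $w'(0)=w'(1)=0$. The energy at scales finer than $h$ is measured by

$$X_h(e)=\langle e-w,e\rangle=\|e-w\|^2+h^2\|w'\|^2.\tag{9}$$

Next, introduce the kernels

$$\kappa_h=\frac{\exp(-\ell/h)}{2h},\qquad J_h=\frac{1-\exp(-\ell/h)}{\ell}\asymp\frac1{h+\ell},\tag{10}$$

and the forms

$$Y_h=\frac12\iint pJ_h(\delta e)^2,\quad \dot Y_h=\iint p\kappa_h(\delta e)^2,\quad Z_h=\iint\frac{h(\delta e)^2}{(h+\ell)^2}.\tag{11}$$

Here $\dot Y_h$ is the derivative of $Y_h$ with respect to $t$. The $L^2$ modulus of continuity is given by

$$\omega(e,h)^2=\sup_{0<s\le h}\int_0^{1-s}(e(x+s)-e(x))^2dx.\tag{12}$$

**Lemma 3.** *The form $X_h$ is nondecreasing in $h$. For $0<s\le1$ and $\lambda\ge1$,*

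$$h^2V/2\le X_h\le V\le CY_h,\qquad X_h\asymp\dot Y_h\asymp\omega(\cdot,h)^2,\tag{13}$$

$$\omega(\cdot,s)^2\le8(1+s/h)^2X_h,\tag{14}$$

$$cX_h\le Z_h\le CV,\qquad Z_h\le C(\lambda X_h+Y_h/\lambda).\tag{15}$$

### C. Mean-square analysis of one step

For a quadratic form $Q$, let $\mathcal DQ(e)=EQ(e-\mu Pe)-Q(e)$. Let $G_h$ be the integral kernel of $K_h$, and put

$$d_h(x)=\int_0^1pJ_h\,dy,\qquad R_h(e)=\iint G_h(x,y)\,d_h(x)(\delta e)^2.\tag{16}$$

**Lemma 4.**

$$\frac{\mathcal DX_h}{\mu h^2}=R_h-2\alpha Y_h+O(Z_h).\tag{17}$$

The form $R_h$ is close to $2t\dot Y_h$, except near the endpoints, where it can be smaller. For lower bounds we therefore use the cutoff $\chi(x)=x^2(1-x)^2$, and write $Q^\chi(e)=Q(\chi(e-\bar e))$.

**Lemma 5.** *For $t\ge1$,*

$$\mathcal DX_h\le Cth^2X_h,\tag{18}$$

$$\frac{\mathcal DX_h}{\mu h^2}\le(2t+C\sqrt t)\dot Y_h-(2\alpha-Ct^{-1/2})Y_h,\tag{19}$$

$$\frac{\mathcal DX_h^\chi}{\mu h^2}\ge2t\dot Y_h^\chi-(2\alpha+Ct^{-\alpha/2})Y_h^\chi-Ct^{\alpha/2}V.\tag{20}$$

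Informally, the steady-state value $F(t)$ of $Y_h$, with the noise counted as part of the error, satisfies $tF'\approx\alpha F$. Hence $F'$ is proportional to $t^{-\mu/2}$. It is of the size of the noise at the finest scale, where $t=\log(1/\varepsilon)$, so it is $(\log 1/\varepsilon)^{\mu/2}$ times larger at the coarsest. The next lemma shows that the error terms do not affect this conclusion.

**Lemma 6.** *Let $F\ge0$ be continuously differentiable on $[1,T]$, and let $b\ge0$.*

*1) If $(2\alpha-Ct^{-1/2})F\le(2t+C\sqrt t)F'+bt$, then $F(1)\le C'(T^{-\alpha}F(T)+bT^{\mu/2})$.*

*2) If $2tF'\le(2\alpha+Ct^{-\alpha/2})F+bt^{\alpha/2}$, then $F(T)\le C'T^\alpha(F(1)+b)$.*

*The constant $C'$ depends only on $C$ and $\mu$.*

### D. The noise floor

**Theorem 1.** *For all $M\ge2$ and $\gamma>0$, the iteration (3) satisfies*

$$c\sigma_-^2\Big[\log\Big(2+\frac M{1+\gamma}\Big)\Big]^{\mu/2}\le\lim_{k\to\infty}E\|u^k-\hat u\|^2\le C\sigma_+^2\Big[\log\Big(2+\frac M{1+\gamma}\Big)\Big]^{\mu/2}.\tag{21}$$

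Suppose $\sigma_\pm$ stay between positive constants as $M\to\infty$. Then the floor remains bounded exactly when $\gamma$ grows at least linearly in $M$. A weight $\gamma=M^{0.99}$ gives the same order of error as a constant weight.

### E. The infinite table without noise

In this subsection, $e^k=u^k-f$ is the error of (6). Put $v_k=EV(e^k)$ and $v_k^*=\max_{j\le k}v_j$. From (18) and (13), for $k\ge3$,

$$EX_h(e^j)\le CX_h(f)\quad(j\le k,\ h\le1/k),\qquad v_k^*\le Ck^2V(f).\tag{22}$$

Two further facts take the place of stationarity. The first is that second moments vary slowly in time.

**Lemma 7.** *For all large $k$ and all quadratic forms with $0\le Q\le V$,*

$$|EQ(e^{k+2})-EQ(e^k)|\le Ck^{-1/3}EQ(e^k)+Ck^{-2}V(f).\tag{23}$$

The second is that fine scales are amplified only by a bounded factor.

**Lemma 8.** *For all large $k$ and $h=k^{-1/6}$,*

$$EX_h(e^k)\le CX_{\sqrt h}(f)+Ch^{1/4}v_k^*.\tag{24}$$

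**Theorem 2.** *For every $f\in L^2(0,1)$ and $k\ge3$, the iteration (6) satisfies*

$$E\|u^k-f\|^2\le C(\log k)^{\mu/2}\,\omega(f,k^{-1/50})^2+C\|f\|^2/k,\tag{25}$$

$$E\|u^k-f\|^2\ge c(\log k)^{\mu/2}\,\omega(\chi f,k^{-3})^2-C\|f\|^2/k.\tag{26}$$

The powers $1/50$ and $3$ are not optimized. For logarithmic moduli they affect only the constants.

**Corollary 1.** *The iteration (6) converges to $f$ in mean square if*

$$\omega(f,h)=o\big((\log1/h)^{-\mu/4}\big),\qquad h\to0.\tag{27}$$

*Conversely, convergence implies (27) for $\chi f$. If $f$ is Hölder continuous near $0$ and near $1$, then (27) is necessary and sufficient.*

## V. EXAMPLES

Consider the continuous targets

$$f(x)=\sum_{n\ge2}c_n\cos(2^{2^n}\pi x),\qquad\sum|c_n|<\infty.$$

They have period $1/4$, so their increments can be measured on an interval where $\chi\ge c$. Hence $\omega(f,h)\le C\omega(\chi f,h)+Ch\|f\|$, and the cutoff in (26) can be dropped. By (9) and (13),

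$$\omega(f,h)^2\asymp\sum_nc_n^2\min\{1,(2^{2^n}h)^2\}.$$

### A. A critical step size

Take $c_n=2^{-\beta n/2}$ with $0<\beta<1$. Then, with constants depending also on $\beta$, for large $k$,

$$E\|u^k-f\|^2\asymp(\log k)^{\mu/2-\beta}.$$

The iteration converges for $\mu<2\beta$ and diverges for $\mu>2\beta$. At $\mu=2\beta$, the error stays between two positive constants although the data are exact.

### B. Divergence at every step size

Take $c_n=n^{-2}$. For every admissible $N,\mu,\rho$, and for large $k$,

$$E\|u^k-f\|^2\asymp\frac{(\log k)^{\mu/2}}{(\log\log k)^3}\to\infty.$$

## VI. CONCLUSION

The constrained LUT iteration is stable for each table size, but not uniformly in the size. One exponent, $\mu/2$, determines both its noise amplification and the smoothness needed for convergence without noise.

The analysis is for a table without memory and a fixed batch size, and we have not tracked the dependence of the constants on $N$. The lower bound (26) does not detect roughness concentrated at the endpoints.

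## APPENDIX

**Proof of Lemma 1.**
Let $j_i$ be the cell of $x_i$, and let $m_i=j_{i+1}-j_i$. Since $|m_i-M\ell_i|\le1$, we have $m_i+1+\gamma\asymp M(\ell_i+\varepsilon)$. Let $\Theta$ be the tridiagonal matrix $(-1,2,-1)$ of order $N-1$, and define

$$W=(\operatorname{diag}(m_i)+N\gamma\Theta)^{-1},\qquad s=W\Delta r,\qquad s_0=s_N=0.\tag{28}$$

The numbers $\tilde r_i=r_i-N\gamma(s_{i-1}-s_i)$ satisfy $\tilde r_{i+1}-\tilde r_i=m_is_i$. So there is a table $v$ with $v_{j_i}=\tilde r_i$ that has constant differences $s_i$ between $j_i$ and $j_{i+1}$, and is constant outside $[j_1,j_N]$. It satisfies

$$N\gamma(D^TDv)_j=N\gamma\sum_{i:j_i=j}(s_{i-1}-s_i)=\sum_{i:j_i=j}(r_i-v_j).$$

These are the equations defining $Sr$, so $v=Sr$.

Since $\gamma W\preceq(N\Theta)^{-1}$, the matrix $\operatorname{diag}(m_i+\gamma)W=I+(I-N\Theta)\gamma W$ has bounded norm. Thus row $i$ of $W$, which is also its column $i$, satisfies

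$$|W_i|\le C/(m_i+\gamma).\tag{29}$$

It follows that $|r-\tilde r|\le C\sum_i\gamma|\Delta_ir|/(m_i+\gamma)$. Inside gap $i$, the interpolation weights used by $v$ and by $Pr$ differ by at most $\min\{1,2/m_i\}$. Both this number and $\gamma/(m_i+\gamma)$ are at most $3(1+\gamma)/(m_i+1+\gamma)$, which proves (5). ∎

**Proof of Lemma 2.**
For a table $e$, the preceding proof gives

$$(De)^TDSr=(\Delta e)^TW\Delta r,\qquad |DSr|^2=\sum_im_i(W\Delta r)_i^2\le(\Delta r)^TW\Delta r.$$

Also $W\succeq\operatorname{diag}(m_i+4N\gamma)^{-1}$. By (29), unit noise contributes at most $C\sum_im_i/(m_i+\gamma)^2\le C\sum_i(m_i+1+\gamma)^{-1}$ to the conditional mean of $|DSr|^2$. Therefore one step $e\mapsto e^+$ satisfies

$$E|De^+|^2\le|De|^2-\frac{c\mu(2-\mu)}M\iint\frac{p(\delta e)^2}{\ell+\varepsilon}+\frac CM\iint\frac1{\ell+\varepsilon},\tag{30}$$

where the last term is absent without noise.

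Since $S$ reproduces constants and $\sup|Sr|\le C|r|$,

$$\big(E(\bar e^k)^2\big)^{1/2}\le|1-\mu|\big(E(\bar e^{k-1})^2\big)^{1/2}+C\big(EV(e^{k-1})+\sigma_+^2\big)^{1/2}.\tag{31}$$

Without noise and for fixed $M,\gamma$, (30) and (31) give geometric decay of $E\|e^k\|^2$.

Given the cells of the unsorted samples, the $\eta_i$ are independent with mean zero and variances in $[\sigma_-^2,\sigma_+^2]$. Hence $Ee^k$ follows the noise-free recursion and tends to zero. The second moment matrix follows the noise-free recursion, which is stable and order preserving, plus the source $\mu^2E(S\eta)(S\eta)^T$. This source lies between $\sigma_-^2$ and $\sigma_+^2$ times its value for unit noise. The existence of the limit and the comparison follow.

Passing to the limit in (30) gives the first part of (8), and (31) gives $E_\infty\|e\|^2\le C(1+E_\infty V)$. Finally, $(S\eta)(x)$ is a combination of the $\eta_i$ with weights summing to one. So $E_\infty\|e\|^2\ge\max\{\mu^2/N,E_\infty V\}$. ∎

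**Proof of Lemma 3.**
In the cosine basis, with frequencies $\xi=0,\pi,2\pi,\dots$, the form $X_h$ has the multiplier $h^2\xi^2/(1+h^2\xi^2)$. This gives monotonicity and $h^2V/2\le X_h\le V$. The splitting $e=w+(e-w)$ gives $\omega(e,s)^2\le2s^2\|w'\|^2+8\|e-w\|^2$, and hence (14).

For $x\le y$, the Neumann kernel $G_h=G_h^+$ and the corresponding Dirichlet kernel $G_h^-$ are

$$G_h^\pm=\kappa_h\,\frac{(1\pm\exp(-2x/h))(1\pm\exp(-2(1-y)/h))}{1-\exp(-2/h)}.\tag{32}$$

Thus $\kappa_h\le G_h\le C\kappa_h$. As $K_h1=1$, we have $X_h=\frac12\iint G_h(\delta e)^2$. Together with (14) and the elementary inequality $\omega(e,s)\le(1+s/h)\omega(e,h)$, this gives $X_h\asymp\omega(\cdot,h)^2$.

Comparing $e(x)$ and $e(y)$ through a point of $[1/4,3/4]$ shows that $\iint(\delta e)^2\le C\iint_{\ell\le3/4}(\delta e)^2$. So for every nonincreasing $\psi\ge0$,

$$\iint p\,\psi(\ell)(\delta e)^2\asymp\iint\psi(\ell)(\delta e)^2.$$

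Consequently $\dot Y_h\asymp X_h$ and $Y_h\asymp\iint(\delta e)^2/(h+\ell)\ge V$.

The first part of (15) follows from $\kappa_h\le Ch/(h+\ell)^2$ and $\omega^2\le4V$. For the second, apply (14) where $\ell\le\lambda h$, and use $h/(h+\ell)\le1/\lambda$ elsewhere. ∎

**Proof of Lemma 4.**
Let $q=pJ_h$. Then $|\partial_xq|\le C(h+\ell)^{-2}$, and integration gives

$$d_h(x)=p(x,x)\Big[\log\Big(1+\frac xh\Big)+\log\Big(1+\frac{1-x}h\Big)\Big]+O(1),\quad d_h\asymp1+t,\quad|d_h'|\le\frac Ch.\tag{33}$$

We have $\mathcal DX_h(e)=-2\mu EX_h(e,Pe)+\mu^2EX_h(Pe)$. Also $h^{-2}X_h(e,v)=\int(K_he)'v'$ for $v\in H^1$.

*The quadratic term.* For $v\in H^1$, the function $(K_hv)'$ solves the Dirichlet problem with right side $v'$. Hence $h^{-2}X_h(v)=\iint G_h^-v'(x)v'(y)$. By (32), $0\le G_h^-\le\kappa_h$ and $\iint(\kappa_h-G_h^-)\le Ch$.

The integral of $G_h^-$ over the square of gap $i$ is therefore $\ell_i+O(h)$, and it is at most $\ell_i^2/2h$. Over the product of two different gaps it is at most $\min\{h,\ell_i\}\min\{h,\ell_j\}/2h$. Since $(Pr)'=\Delta_ir/\ell_i$ on gap $i$,

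$$h^{-2}X_h(Pr)=\sum_iJ_h(\ell_i)(\Delta_ir)^2+O\Big(\sum_i\frac{h(\Delta_ir)^2}{(h+\ell_i)^2}\Big).\tag{34}$$

Thus $h^{-2}EX_h(Pe)=Y_h(e)+O(Z_h(e))$.

*The linear term.* With $w=K_he$, (7) gives

$$h^{-2}EX_h(e,Pe)=\frac12\iint\frac p\ell\,\delta w\,\delta e=Y_h(w,e)+h\iint p\kappa_h\frac{\delta w}\ell\,\delta e.$$

By Cauchy–Schwarz, the last term is $O(h\|w'\|X_h^{1/2})=O(X_h)$.

Put $Le(x)=\int q(x,z)(e(x)-e(z))dz$. Then

$$Y_h(e)-Y_h(w,e)=\langle e-K_he,Le\rangle=\frac12\iint G_h\,\delta e\,\delta(Le).$$

Moreover,

$$\delta(Le)=d_h(x)\,\delta e+\Xi,\qquad\Xi=\int(q(y,z)-q(x,z))(e(y)-e(z))dz.$$

The bound on $\partial_xq$ gives $|q(y,z)-q(x,z)|\le C(1+\ell/h)^3h(h+|y-z|)^{-2}$. By Cauchy–Schwarz,

$$\Xi^2\le C(1+\ell/h)^6\int\frac{h(e(y)-e(z))^2}{(h+|y-z|)^2}dz,$$

so $\iint G_h\Xi^2\le CZ_h$. Using $X_h\le CZ_h$, we conclude that

$$h^{-2}EX_h(e,Pe)=Y_h-R_h/2+O(Z_h).$$

Combining the two terms proves (17). ∎

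**Proof of Lemma 5.**
*Upper bounds.* We claim that

$$G_h(x,y)d_h(x)\le\kappa_h\big(2tp+C(1+\ell/h)\big).\tag{35}$$

Interchanging $x$ and $y$ changes $d_h$ by $O(\ell/h)$. By this and reflection, we may assume $x\le y$ and $x\le1-y$. Then (32) gives, with $s=x/h$,

$$G_h/\kappa_h=1+\exp(-2s)+O(\exp(-(1-\ell)/h)).$$

The last term contributes acceptably, because $t\exp(-(1-\ell)/h)\le C(1+\ell/h)$. By (33), $d_h(x)\le p(x,x)(t+\log(1+s))+C$. Since $\log(1+s)\le t+1$ and $\exp(-2s)\log(1+s)\le1$,

$$(1+\exp(-2s))(t+\log(1+s))\le2t+3.$$

Finally $t|p(x,x)-p(x,y)|\le C\ell/h$, which proves (35).

By (14), it follows that $R_h\le2t\dot Y_h+CX_h$. Substitute this in (17) and apply (15). A large constant $\lambda$ gives (18), and $\lambda=\sqrt t$ gives (19).

*Lower bound.* We may assume $\bar e=0$. Let $g=\chi e$, and write $V=V(e)$. For data $r$, define $z$ by

$$\chi\,(Pr-\overline{Pr})=P(\chi r)+z.\tag{36}$$

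On gap $i$, with $\theta=(x-x_i)/\ell_i$,

$$z=(1-\theta)r_i(\chi(x)-\chi(x_i))+\theta r_{i+1}(\chi(x)-\chi(x_{i+1}))-\chi(x)\overline{Pr}.$$

On each end interval, $z$ is a constant plus a multiple of $\chi$. Thus $z$ is continuous, $|z'|\le C|r|$, and $z'(0)=z'(1)=0$. Also $|z''|\le C|r|/\ell_i$ on gap $i$, and $|z''|\le C|r|$ on the end intervals. In particular, $X_h(z)\le Ch^2|r|^2$.

Take $r_i=e(x_i)$ and $w=K_hg$. Piecewise integration by parts gives

$$h^{-2}|X_h(g,z)|\le C|r|\Big(\|w\|+\sum_i|w(x_i)|+\sum_i\frac1{\ell_i}\int_{x_i}^{x_{i+1}}|w|\Big).$$

By (7) and Jensen's inequality, the bracket has second moment at most $C\|w\|^2\le CV$. Since $E|r|^2\le CV$, we get $h^{-2}E|X_h(g,z)|\le CV$.

One step changes $g$ to $g-\mu Pg-\mu z$. Expanding, and bounding $X_h(Pg,z)$ by Cauchy–Schwarz and (34), we obtain from (17)

$$\frac{\mathcal DX_h^\chi(e)}{\mu h^2}\ge R_h(g)-2\alpha Y_h(g)-CV-C\sqrt{VY_h(g)}.$$

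By (33), $2tp-d_h(x)\le C(1+\ell/h+\log(1/\chi(x)))$, and the same holds with $\chi(y)$ on the right. Now use $G_h\ge\kappa_h$, the inequality $(\delta g)^2\le2g(x)^2+2g(y)^2$, and the boundedness of $\chi^2\log(1/\chi)$. They give $R_h(g)\ge2t\dot Y_h(g)-CV$. Since $\sqrt{VY}\le t^{-\alpha/2}Y+t^{\alpha/2}V$, (20) follows. ∎

**Proof of Lemma 6.**
The two hypotheses imply, respectively,

$$F'\ge(\alpha/t-C_1t^{-3/2})F-b/2,\qquad F'\le(\alpha/t+C_1t^{-1-\alpha/2})F+bt^{\alpha/2-1}.$$

The corrections to $\alpha/t$ are integrable on $[1,\infty)$, so both integrating factors are comparable to $t^{-\alpha}$. Integrate over $[1,T]$. ∎

**Proof of Theorem 1.**
By Lemma 2, it suffices to take unit noise and to estimate $1+v$, where $v=E_\infty V$. Let $T=\frac18\log(1/\varepsilon)$. If $T<1$, then $\ell+\varepsilon\asymp\varepsilon$, and (8) gives $v\le C$. This proves (21) in that case.

Suppose $T\ge1$, and let $F(t)=E_\infty Y_h$ for $1\le t\le T$. By (8) and (13), $F(T)\le CT$ and $v\le CT$.

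By Lemma 1 and (7), $E\|(S-P)(e-\eta)\|^2\le C\varepsilon(V(e)+1)$. For $0\le Q\le V$, replacing $S$ by $P$ in the stationarity identity for (4) therefore gives

$$E_\infty\mathcal DQ+\mu^2EQ(P\eta)=O(\sqrt\varepsilon\,(v+1))=O(h^2),\tag{37}$$

where the last step uses $h^2\ge\varepsilon^{1/4}$.

Take $Q=X_h$. By (34), $h^{-2}EX_h(P\eta)=\int d_h+O(1)\le Ct$. Then (19) and (37) give the hypothesis of Lemma 6, part 1), with $b=C$. Hence

$$v\le CF(1)\le CT^{\mu/2}.$$

Now take $Q=X_h^\chi$. By (36), (34) and (33),

$$h^{-2}EX_h^\chi(P\eta)\ge\frac12\int\chi^2d_h-C\ge ct-C.$$

So (20) and (37) show that $F_1=E_\infty Y_h^\chi$ satisfies, for some $c_1>0$,

$$2tF_1'\le(2\alpha+Ct^{-\alpha/2})F_1+Ct^{\alpha/2}(v+1)-c_1t.$$

Because $2-\mu=2\alpha$, the function $F_1+c_1t/\mu$ satisfies the hypothesis of part 2), with $b=C(v+1)$. As $F_1(1)\le Cv$, we obtain $c_1T/\mu\le CT^\alpha(v+1)$. Thus $1+v\ge cT^{\mu/2}$. ∎

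**Proof of Lemma 7.**
We work modulo constant functions, and first represent the identity as a signed average of two steps. For $x<y$, let $\Pi(x,y)e$ have derivative $\delta e/\ell$ on $(x,y)$ and zero elsewhere. The interpolation operator of a batch is $\sum_i\Pi(x_i,x_{i+1})$.

If $N\ge3$, take $z_1<\dots<z_{N-1}<1/2<x<y$ and $1/2<y_1<\dots<y_N$. Put

$$\Lambda(x,y)=P_{(z_2,\dots,z_{N-1},x,y)}-P_{(z_1,\dots,z_{N-1},x)}=\Pi(x,y)-\Pi(z_1,z_2).$$

Then

$$\Pi(x,y)=\Lambda(x,y)+\frac1{N-1}\Big(P_{(y_1,\dots,y_N)}-\sum_i\Lambda(y_i,y_{i+1})\Big).$$

This is a combination of batch operators whose coefficients sum to $1/(N-1)$. For $N=2$, the identity $\Pi(x,y)=P_{(x,y)}$ has the same property.

Average uniformly over the auxiliary points, and integrate against a bounded function $\phi$ on $1/2<x<y<1$. Each batch in the formula then has a bounded signed density, while the density of the actual batch is bounded below. So there is a bounded function $\beta$ of the batch with

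$$E\beta=\frac1{N-1}\iint_{x<y}\phi,\qquad E(\beta P)=\iint_{x<y}\phi\,\Pi(x,y).$$

Let $\varphi_1,\varphi_2$ be smooth, orthonormal, and compactly supported in $(1/2,1)$. For $\phi=-(y-x)\varphi_i'(x)\varphi_i'(y)$, direct integration gives $\iint_{x<y}\phi=1$. The resulting operator $\Pi_i$ satisfies $(\Pi_ie)'=-\varphi_i\int\varphi_i'e$. Thus $\Pi_i^2=\Pi_i$ and $\Pi_1\Pi_2=\Pi_2\Pi_1=0$.

With $\nu=\mu(N-1)$, each $B_i=I-\nu\Pi_i$ is an expectation of $I-\mu P$ against a bounded weight, and

$$I=B_1B_2+\nu^{-1}(B_1-B_2)^2.$$

Hence the two-step operator $\mathcal U=(I-\mu P_2)(I-\mu P_1)$ satisfies $E(\Omega\,\mathcal U)=I$ for a bounded random variable $\Omega$.

For any nonnegative quadratic form $Q$ bounded by a multiple of $V$, Cauchy–Schwarz now gives $Q(e)\le E\Omega^2\cdot EQ(\mathcal Ue)$. Let $\theta=\min\{1/2,1/E\Omega^2\}$. The linear map

$$\mathcal SQ(e)=\frac{EQ(\mathcal Ue)-\theta Q(e)}{1-\theta}$$

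therefore preserves this class of forms. For $i\in\{0,1\}$, it follows that

$$a_n:=EQ(e^{2n+i})=\sum_jb(n,j)s_j,\qquad b(n,j)=\binom nj(1-\theta)^j\theta^{n-j},$$

where $s_j=E\,\mathcal S^jQ(e^i)\ge0$.

Every $j$ is a mode of $b(n,\cdot)$ for some $n\le2j$, and then $b(n,j)\ge1/(2j+1)$. So (22) gives $s_j\le C(j+1)^3V(f)$.

If $|j-(1-\theta)n|\le n^{2/3}$, then

$$\frac{b(n+1,j)}{b(n,j)}=\frac{(n+1)\theta}{n+1-j}=1+O(n^{-1/3}).$$

By Hoeffding's inequality, the remaining $j$ have total weight at most $C\exp(-cn^{1/3})$ in both distributions. This proves (23). ∎

**Proof of Lemma 8.**
*A recursion between scales.* In this part let $h=2^{-n}$, and put $H_n=X_h-X_{2h}/4$. With $z=h^2\xi^2$, its cosine multiplier is

$$\psi(z)=\frac{3z^2}{(1+z)(1+4z)}\asymp\min\{1,z^2\}.$$

Splitting $Z_h$ dyadically and using (14), we get

$$Z_h\le C\sum_{m=0}^n2^{m-n}X_{2^{-m}}\le C\sum_{m=0}^n2^{m-n}H_m.\tag{38}$$

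The second inequality holds because both sums have multipliers comparable to $\min\{1,h\xi\}$.

Since $Y_h\ge Y_{2h}$, Lemma 4 gives $\mathcal DH_n\le\mu h^2(R_h-R_{2h}+CZ_h)$ for $n\ge1$. Let $w=K_he$ and $\tilde w=K_{2h}e$. The identity $w^2-h^2(w^2)''=e^2-(e-w)^2-2h^2w'^2$ shows that

$$K_h(e^2)-w^2=K_h\big((e-w)^2+2h^2w'^2\big).$$

By definition, $R_h=\int d_h[(e-w)^2+K_h(e^2)-w^2]$. By (33), $K_hd_h-d_h$ and $d_{2h}-d_h$ are bounded. Hence

$$R_h=2\int d_h[(e-w)^2+h^2w'^2]+O(X_h),$$

$$R_{2h}=2\int d_h[(e-\tilde w)^2+4h^2\tilde w'^2]+O(X_h).$$

By convexity, replacing $w$ by $\tilde w$ in the first integral changes it by at least

$$2h^2\int d_h\,\big(w'(\tilde w-w)\big)'=-2h^2\int d_h'\,w'(\tilde w-w)\ge-CX_h.$$

So $R_{2h}-R_h\ge cnh^2\|\tilde w'\|^2-CX_h$. The multiplier of $h^2\|\tilde w'\|^2$ is $z/(1+4z)^2\ge c(\psi(z)-\psi(z/4))$. We conclude that

$$\mathcal DH_n\le-\theta_n\big(H_n-H_{n+1}-CZ_h/n\big),\qquad\theta_n=cn4^{-n}\le1.$$

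Put $H_n^*=\max_{j\le k}EH_n(e^j)$ and $U_n=\max_{0\le m\le n}2^{(m-n)/2}H_m^*$. By (38), $EZ_h(e^j)\le CU_n$ for $j\le k$. Induction on $j$ then gives

$$H_n^*\le\max\{H_n(f),\ H_{n+1}^*+CU_n/n\}.\tag{39}$$

*Solving the recursion.* Now let $h=k^{-1/6}$, and choose $n$ with $2^{-n}\le h<2^{1-n}$. Then $EX_h(e^k)\le CU_n$. Let $m$ attain the maximum in $U_n$. If $m\le n/2$, then $U_n\le h^{1/4}v_k^*$, and we are done.

Otherwise $U_n\le H_m^*=U_m$. Suppose that $i\ge m$, $H_i^*=U_i$ and $H_i^*>H_i(f)$. For large $k$, (39) gives

$$H_{i+1}^*\ge(1-C/i)H_i^*\ge2^{-1/2}U_i,$$

so that $H_{i+1}^*=U_{i+1}$. Starting from $m$, continue until $H_i^*=H_i(f)$ or $i=6n$. In both cases $H_i^*\le CX_{2^{-i}}(f)\le CX_{\sqrt h}(f)$, where the second case uses (22). Since $\prod_{n/2<i<6n}(1-C/i)\ge c$, we obtain $H_m^*\le CX_{\sqrt h}(f)$. ∎

**Proof of Theorem 2.**
For bounded $k$, both claims follow by enlarging $C$. Let $k$ be large, $T=\frac16\log k$, and $1\le t\le T$. By Lemma 7, for $0\le Q\le V$,

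$$h^{-2}\big|E\mathcal DQ(e^k)+E\mathcal DQ(e^{k+1})\big|\le CEQ(e^k)+CV(f)/k.\tag{40}$$

*Upper bound.* Let $F(t)=EY_h(e^k)+EY_h(e^{k+1})$. Taking $Q=X_h$ in (40), and using (19) and (13), we get

$$(2\alpha-Ct^{-1/2})F\le(2t+C\sqrt t)F'+CV(f)/k.$$

At $t=T$, this and (18) give $F(T)\le CT\,EX_{k^{-1/6}}(e^k)+CV(f)/k$. Lemmas 6 and 8 now yield

$$v_k\le CF(1)\le C(\log k)^{\mu/2}\big(X_{k^{-1/12}}(f)+k^{-1/24}v_k^*\big).\tag{41}$$

The coefficient of $v_k^*$ is at most $1/2$ for large $k$. Taking maxima, with (22) for the initial steps, gives $v_k^*\le C(\log k)^{\mu/2}V(f)$. By (13), $k^{-1/24}v_k^*\le CX_{k^{-1/50}}(f)$. So (41) becomes

$$v_k\le C(\log k)^{\mu/2}\omega(f,k^{-1/50})^2.$$

The mean $\bar e^k$ obeys (31) with $\sigma_+=0$. On iterating (31), the terms with index at least $k/2$ obey the same bound as $v_k$, and the others are exponentially small. This proves (25).

*Lower bound.* Let $F(t)=EY_h^\chi(e^k)+EY_h^\chi(e^{k+1})$, and note that $v_{k+1}\le Cv_k$. By (40) with $Q=X_h^\chi$, (20), and Lemma 6,

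$$F(T)\le CT^\alpha(v_k+V(f)/k).$$

Let $h_0=k^{-3}$. By (13) and the monotonicity of $X_h$,

$$F(T)\ge\int_1^TF'\ge c(T-1)\,EX_{h_0}^\chi(e^k).$$

By (34) and (36), $EX_{h_0}^\chi(Pe)\le Ch_0^2\log(1/h_0)V(e)$. Summing the $k$ updates gives

$$EX_{h_0}^\chi(e^k-e^0)\le Ck^2h_0^2(\log k)\,v_k^*\le Ck^{-3}V(f).$$

Since $e^0=-f$ and $X_{h_0}(\chi)\le Ch_0^2$, it follows that

$$X_{h_0}(\chi f)\le CEX_{h_0}^\chi(e^k)+Ck^{-3}\|f\|^2.$$

Combining this with the two bounds on $F(T)$ proves (26). ∎

**Proof of Corollary 1.**
The first two statements follow from Theorem 2 and the monotonicity of $\omega$. For the third, take a smooth $\zeta$ that equals one near the endpoints and is supported where $f$ is Hölder. In the decomposition $f=\zeta f+\frac{1-\zeta}{\chi}\,\chi f$, the first term is Hölder. The second is $\chi f$ times a Lipschitz function, and such multiplication preserves (27). ∎
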